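# Short Uniqueness Proofs for Subspace Identification of 1D Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the identification of a chain of identical LTI systems from the inputs and outputs of one local cluster. Yu, Verhaegen and Hansson showed that a rank minimization over two-layer Toeplitz matrices determines the spatially invariant part of the cluster's Markov parameters. A short, self-contained proof is given here. It assumes noise-free data, a persistently exciting network input, a cluster radius of at least the data window length minus one, and full column rank of a local observability matrix. The original minimality assumptions and the row-rank conditions on the coupling matrices are not needed. The simplification comes from comparing each candidate with the response of the whole network instead of that of the isolated cluster. The companion theorem on structured factorization, which assumes exact parameters, a known subsystem order and full-rank factors, is proved by a spatial shift argument.**

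## I. Introduction

Chains of identical dynamical systems model vehicle platoons and discretized partial differential equations. When the chain is long, one would like to identify a subsystem from nearby measurements only. The obstacle is that the rest of the chain acts on the measured part through unmeasured states.

In [4], those states are approximated from neighboring inputs and outputs. In [5], local and global dynamics are separated by nuclear norm minimization. In [6], heterogeneous networks are treated by subspace intersections. The closest work is [1], whose main result, Theorem 1, states that a structured rank minimization determines part of the Markov parameters of a cluster. Its Theorem 2 states that a structured factorization of these parameters is unique up to a change of basis of one subsystem. A journal version appeared as [2], and the subject is treated in the monograph [3]. The comparisons below are with the text of [1]; the full texts of [2] and [3] were not consulted.

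The proofs in this paper differ from those in [1] in two ways. *First*, the unmeasured neighboring states are never treated as inputs. The longest step of the original proof of the main theorem, which shows that those states are sufficiently excited, therefore disappears, together with the assumptions it needs. What remains requires noise-free data, persistent excitation, a large enough cluster and a local observability condition. *Second*, for exact parameters, known order and full-rank factors, the column-by-column elimination behind the factorization theorem is replaced by two matrix identities.

Several ingredients are due to others. Lemma 2 is a consequence of the extension [10] of Willems' fundamental lemma [8] to uncontrollable systems. It is reproved here by the Cayley–Hamilton elimination used in [9], [10]. The induction that ends the proof of Theorem 1 follows [7, Theorem 1] and [1, Appendix B], and the choice of output rows in that induction is from [1]. The shift argument is a spatial version of a standard device in realization theory [12], and has relatives in blind channel identification [13].

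Section II fixes the model and the two problems. Section III explains the change of reference model. Sections IV and V state the two theorems, Section VI gives an example, and Section VII concludes. The longer proofs are in the appendices.

Throughout, $M(a,b)$ is the $(a,b)$ block of $M$, $\operatorname{im}M$ is its column space, $\otimes$ is the Kronecker product, and $\sigma$ is the time shift, $(\sigma f)(k)=f(k+1)$.

## II. Preliminaries and Problem Definition

The network consists of $N$ subsystems at consecutive integer sites:

$$
\begin{aligned}
x_a(k+1)&=A_lx_{a-1}(k)+Ax_a(k)+A_rx_{a+1}(k)+Bu_a(k),\\
y_a(k)&=Cx_a(k),
\end{aligned}\tag{1}
$$

where $x_a\in\mathbb R^n$, $u_a\in\mathbb R^m$ and $y_a\in\mathbb R^p$. Terms from beyond the ends of the chain are omitted. Stacking all sites gives $x(k+1)=\mathcal Ax(k)+\mathcal Bu(k)$, with $\mathcal A$ block tridiagonal.

The sites are numbered so that the observed *cluster* is $\{-R,\dots,R\}$. For an interval $J$ of sites, $\mathcal A_J$ denotes the corresponding principal submatrix of $\mathcal A$. The Markov parameters $M_j$ of the isolated cluster have the blocks

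$$
M_j(a,b)=C\,\mathcal A_J^{\,j}(a,b)\,B,\qquad J=\{-R,\dots,R\}.
$$

Fix a window length $s\ge2$ and a record of $h+s-1$ samples. Let $Y$ and $U$ be the block Hankel matrices, with $s$ block rows and $h$ columns, of the cluster outputs and cluster inputs. Their $k$-th columns contain the samples at times $k,\dots,k+s-1$. Their blocks of rows are indexed by pairs $(t,a)$, where $0\le t<s$ is the time within the window and $a$ is the site.

Let $\mathcal U$ be the same Hankel matrix for the whole input $u$, and let $X=[x(1)\ \cdots\ x(h)]$. These two matrices are used only in the analysis.

**Definition 1.** *The input is persistently exciting of order $L$ if the Hankel matrix with $L$ block rows formed from $u(1),\dots,u(h+s-1)$ has full row rank.*

**Definition 2.** *The linear space $\mathcal T_f$ of two-layer Toeplitz matrices consists of the matrices*

$$
\Theta=\begin{bmatrix}0&&&\\ \Theta_0&0&&\\ \vdots&\ddots&\ddots&\\ \Theta_{s-2}&\cdots&\Theta_0&0\end{bmatrix}
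$$

*in which each $\Theta_j$ has $p\times m$ blocks, indexed by cluster sites, that satisfy*

$$
\Theta_j(a,b)=\theta_{j,b-a}\quad\text{whenever}\quad |a+b|\le 2R+1-j. \tag{2}
$$

*Here the $\theta_{j,d}$ are arbitrary for $|d|\le j$ and zero for $|d|>j$. The remaining corner blocks are free.*

The index set in (2) is the Toeplitz region of [1, Lemma 3 and Example 2], written in centered coordinates.

Define matrices $S_{t,d}$, which vanish for $|d|>t$, by

$$
(A_lz^{-1}+A+A_rz)^t=\sum_d S_{t,d}\,z^d .
$$

**Definition 3.** *Take $q$ consecutive sites. For $0\le t<\ell$, level $t$ consists of these sites with the first $t$ and the last $t$ removed.*

1. *$\mathbf O_{q,\ell}$ has one block column for each site $b$ and one block row for each pair $(t,a)$ with $a$ in level $t$. Its blocks are $CS_{t,b-a}$.*
2. *$\mathbf C_{q,\ell}$ has one block row for each site $a$ and one block column for each pair $(t,b)$ with $b$ in level $t$. Its blocks are $S_{t,b-a}B$.*

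These are the time-varying observability and controllability matrices of [1, Definitions 2 and 3], with the products multiplied out.

**Problem 1:** Determine which blocks of the $M_j$ are recovered by every solution of

$$
\min_{\Theta\in\mathcal T_f}\ \operatorname{rank}\,(Y-\Theta U). \tag{3}
$$

**Problem 2:** Determine the ambiguity in recovering $\mathbf O_{2R+1,\ell}$ and $\mathbf C_{2R+1,\ell}$ from their product, when their structure is imposed.

## III. Change of the Reference Model

The proof in [1] starts by showing that the matrix $T^{\rm iso}$, built from $M_0,\dots,M_{s-2}$ as in Definition 2, solves (3). For this purpose it proves that the cluster state, the cluster inputs and the two neighboring state sequences give a data matrix of full row rank. That step uses controllability of the network and full row rank of $[A_l\ \ B]$ and $[A_r\ \ B]$. It rests on a large structured rank computation, which is written out for $s=3$.

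The theorem itself concerns only the blocks in region (2). Any feasible matrix that is correct on this region can therefore serve as the reference. We use the matrix $T$ built from

$$
T_j(a,b)=C\,\mathcal A^{j}(a,b)\,B,\qquad |a|,|b|\le R .
$$

It maps cluster inputs to cluster outputs when the *whole* network starts at rest and all other inputs vanish. To extract $T$ from the data, one has to set the initial state and the outside inputs to zero, which persistent excitation permits. To extract $T^{\rm iso}$, one would have to cancel the signals that leave the cluster and return.

## IV. Identifying the Markov Parameters

### A. Two properties of the network response

The first lemma expresses that signals travel at most one site per time step.

**Lemma 1.** *The following hold for the network (1).*

1. *$T_j(a,b)=M_j(a,b)=CS_{j,b-a}B$ on the region in (2). In particular, $T\in\mathcal T_f$.*
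2. *Along a trajectory whose cluster inputs vanish,*

$$
y_a(t)=\sum_{|b|\le R}CS_{t,b-a}\,x_b(0)\quad\text{whenever }|a|+t\le R. \tag{4}
$$

*Proof:* Give the steps $-1,0,+1$ the weights $A_l,A,A_r$. Then $\mathcal A_J^{\,j}(a,b)$ is the sum of the ordered products of weights over all $j$-step walks from $a$ to $b$ inside $J$. The matrix $S_{j,b-a}$ is the same sum over all walks in $\mathbb Z$. A walk between cluster sites that leaves the cluster visits $R+1$ or $-R-1$, so it has at least $2R+2-|a+b|$ steps. On the region in (2), this number exceeds $j$. The two sums thus agree for every $J$ containing the cluster, which proves 1).

For 2), substitute (1) into itself $t$ times, starting from $x_a(t)$. Only sites within distance $t$ of $a$ occur, and they all belong to the cluster. ∎

The second lemma says that the columns of $T$ are combinations of recorded windows.

**Lemma 2.** *If the input of (1) is persistently exciting of order $Nn+s$, there is a matrix $G$ such that*

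$$
UG=I,\qquad YG=T. \tag{5}
$$

The proof is in Appendix A.

### B. Uniqueness in the low-rank optimization

**Theorem 1.** *Suppose that:*

1. *the data are generated by (1), without noise;*
2. *the input is persistently exciting of order $Nn+s$;*
3. *$R\ge s-1$;*
4. *$\mathbf O_{2R+1,s-1}$ has full column rank.*

*Then $T$ solves (3), and every solution $\Theta$ of (3) satisfies*

$$
\Theta_j(a,b)=M_j(a,b)\qquad\text{for } 0\le j\le s-2,\quad |a+b|\le 2R+1-j .
$$

The proof is in Appendix B. This result contains [1, Theorem 1], which reaches the same conclusion about the $M_j$ under the following further assumptions:

- the network and the cluster are minimal;
- $s$ exceeds the observability index of the cluster;
- $[A_l\ \ B]$ and $[A_r\ \ B]$ have full row rank;
- the cluster is far from the ends of the chain.

**Remark 1.** In [1], excitation is defined for an infinite input, and the record is tacitly long enough to contain an exciting segment. If the Hankel matrix in that definition needs $h_0$ columns, assumption 2) holds for every $h\ge h_0+Nn$. Nothing depends on this convention. Excitation enters [1] only through the full row rank of $[X^T\ \ \mathcal U^T]^T$, and that property also gives (5), by the last paragraph of Appendix A.

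**Remark 2.** Let $\Lambda$ be a matrix whose kernel is the space $Y\ker U$, which can be computed from the data. Under the assumptions of Theorem 1, Step 1 of Appendix B shows that the solutions of (3) are exactly the solutions $\Theta\in\mathcal T_f$ of the linear equation $\Lambda Y=\Lambda\Theta U$. Equations of this type are used for the input matrices in MOESP [11].

## V. State-Space Realization of a Single Subsystem

Write $\mathbf O=\mathbf O_{2R+1,\ell}$ and $\mathbf C=\mathbf C_{2R+1,\ell}$. The blocks of $\mathbf H=\mathbf O\mathbf C$ are $CS_{t+t',b-a}B$. For even $s$ and $\ell=s/2$, they are among the blocks recovered in Theorem 1.

Call $\hat{\mathbf O}$ *structured* if it has the pattern of Definition 3, with the $CS_{t,d}$ for $|d|\le t$ replaced by arbitrary $p\times n$ matrices. Define structured $\hat{\mathbf C}$ in the same way. The realization step of [1] is

$$
\min_{\hat{\mathbf O},\,\hat{\mathbf C}\ \text{structured}}\ \|\mathbf H-\hat{\mathbf O}\hat{\mathbf C}\|_F^2 . \tag{6}
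$$

**Theorem 2.** *Suppose that:*

1. *the order $n$ and the matrix $\mathbf H$ are known exactly;*
2. *$\mathbf O_{2R,\ell}$ and $\mathbf O_{2R+1,\ell}$ have full column rank;*
3. *$\mathbf C_{2R+1,\ell}$ has full row rank.*

*Then for every solution of (6) there is a nonsingular $Q\in\mathbb R^{n\times n}$ such that*

$$
\hat{\mathbf O}=\mathbf O\,(I_{2R+1}\otimes Q),\qquad \hat{\mathbf C}=(I_{2R+1}\otimes Q^{-1})\,\mathbf C .
$$

The proof is in Appendix C. The case $\ell=s/2$ contains [1, Theorem 2], where both full-rank conditions are assumed for all widths $q\ge\min\{2s-3,2R\}$.

## VI. Example

This example shows that the change of reference model is essential under the assumptions of Theorem 1. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and take

$$
A=0,\quad A_l=e_2e_1^T,\quad A_r=e_3e_2^T,\quad B=e_1,\quad C=I_3,\quad s=4,\quad R=3 .
$$

Let the chain contain site $R+1$, and let the input satisfy assumption 2). Since $C=I_3$, assumption 4) holds, and Theorem 1 applies.

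The walk $R\to R+1\to R$ gives $T_2(R,R)-M_2(R,R)=A_rA_le_1=e_3$. On the other hand, every trajectory satisfies $e_3^Ty_R(3)=u_R(0)$. Hence column $(0,R)$ of $T-T^{\rm iso}$ is not the output of any trajectory with zero cluster input. By Step 1 of Appendix B, $T^{\rm iso}$ does not solve (3).

The intermediate claim on which the original proof depends is therefore false here, although its conclusion holds. This does not contradict [1], whose extra assumptions exclude the example.

## VII. Conclusion

The two uniqueness theorems of [1] have been given short, self-contained proofs under weaker assumptions. The main theorem follows once the response of the whole network is taken as the reference, and the factorization theorem follows from spatial shift invariance. Both results concern exact data and global minimizers. No claim is made about noisy data, convex relaxations, or the corner blocks of the Markov parameters.

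## Appendix A
## Proof of Lemma 2

Put $\nu=Nn$, $\chi(z)=\det(zI-\mathcal A)$ and $P(z)=\operatorname{adj}(zI-\mathcal A)\,\mathcal B$, so that $\deg P<\deg\chi=\nu$. Multiplying $(\sigma I-\mathcal A)x=\mathcal Bu$ by $\operatorname{adj}(\sigma I-\mathcal A)$ gives $\chi(\sigma)x=P(\sigma)u$.

Suppose that row vectors $\xi,\eta_0,\dots,\eta_{s-1}$ satisfy $\xi X+[\eta_0\ \cdots\ \eta_{s-1}]\,\mathcal U=0$. With $\eta(z)=\sum_t\eta_tz^t$, this means $\xi x(k)+\eta(\sigma)u(k)=0$ for $1\le k\le h$. Applying $\chi(\sigma)$ yields

$$
\big(\xi P(\sigma)+\chi(\sigma)\eta(\sigma)\big)u(k)=0,\qquad 1\le k\le h-\nu .
$$

The polynomial $\xi P+\chi\eta$ has degree less than $\nu+s$, so persistent excitation forces it to vanish. Since $\deg P<\deg\chi$, we get $\eta=0$.

Thus, for every $w$, the vector $[0\ \ w^T]^T$ is orthogonal to the left kernel of $[X^T\ \ \mathcal U^T]^T$. Equivalently, there is a $g$ with $Xg=0$ and $\mathcal Ug=w$. By linearity and time invariance, the combination of recorded windows with coefficients $g$ is a trajectory of (1). It starts at rest and has input $w$. Let $w$ run through the unit vectors of the cluster input coordinates, and take the resulting vectors $g$ as the columns of $G$. This gives (5). ∎

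## Appendix B
## Proof of Theorem 1

Let $Z=Y\ker U$. Every vector in $Z$ is the cluster output of a trajectory of (1) with zero cluster input, because it comes from a combination of recorded windows.

*Step 1: $T$ solves (3), and $\operatorname{im}(T-\Theta)\subseteq Z$ for every solution $\Theta$.*

For any $\Theta$, the matrices $Y-\Theta U$ and $Y$ agree on $\ker U$. Hence $\operatorname{im}(Y-\Theta U)\supseteq Z$. Equality holds for $\Theta=T$, because (5) gives

$$
Y-TU=Y(I-GU),\qquad U(I-GU)=0 .
$$

By Lemma 1, $T$ is feasible. The solutions of (3) are therefore exactly the $\Theta\in\mathcal T_f$ with $\operatorname{im}(Y-\Theta U)=Z$. For such a $\Theta$, all columns of

$$
T-\Theta=(Y-\Theta U)\,G
$$

lie in $Z$.

*Step 2: If $y\in Z$ vanishes at all $(t,a)$ with $t\le s-2$ and $|a|+t\le R$, then $y_0(s-1)=0$.*

By (4), the vanishing entries form the product of $\mathbf O_{2R+1,s-1}$ with the initial cluster state. That state is zero by assumption 4). Since $s-1\le R$, formula (4) also applies at $(t,a)=(s-1,0)$ and gives $y_0(s-1)=0$.

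*Step 3: Every solution agrees with $T$ on the region in (2).*

Let $\Theta$ be a solution, and let $\delta_{j,d}$ be the parameters in (2) of $\Delta=T-\Theta\in\mathcal T_f$. Suppose that they are not all zero, and choose $\delta_{j,d}\ne0$ with $j$ minimal. Note that $|d|\le j<R$.

Consider the block column $(\tau,d)$ of $\Delta$, where $\tau=s-2-j$. Its block in row $(t,a)$ is zero for $t\le\tau$, and equals $\Delta_{t-1-\tau}(a,d)$ for $t>\tau$. If $|a|+t\le R$, then

$$
|a+d|\le 2R-t\le 2R+1-(t-1-\tau),
$$

so the latter block is $\delta_{t-1-\tau,\,d-a}$. For $t\le s-2$ we have $t-1-\tau<j$, and this block vanishes by minimality of $j$. In row $(s-1,0)$ it equals $\delta_{j,d}$. Steps 1 and 2, applied to each of the $m$ columns, give $\delta_{j,d}=0$, a contradiction.

Hence $\Theta_j$ agrees with $T_j$ on the region in (2). By Lemma 1, it agrees there with $M_j$. ∎

## Appendix C
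## Proof of Theorem 2

*Step 1: The factors differ by a nonsingular matrix.* The true pair has zero cost, so every solution satisfies $\hat{\mathbf O}\hat{\mathbf C}=\mathbf O\mathbf C$. This product has rank $(2R+1)n$, which is the inner dimension of both factorizations. Thus $\hat{\mathbf O}$ and $\mathbf O$ have full column rank and the same column space. Consequently,

$$
\hat{\mathbf O}=\mathbf O\mathbf Q,\qquad \hat{\mathbf C}=\mathbf Q^{-1}\mathbf C
$$

for a nonsingular $\mathbf Q$. If $R=0$, the proof is complete.

*Step 2: The matrix $\mathbf Q$ has the form $I_{2R+1}\otimes Q$.* Let $\mathbf O'=\mathbf O_{2R,\ell}$, and let $\hat{\mathbf O}'$ be the structured matrix of width $2R$ with the same parameters as $\hat{\mathbf O}$. Put

$$
E_1=[I_{2Rn}\ \ 0],\qquad E_2=[0\ \ I_{2Rn}],
$$

where the zero blocks have $n$ columns. Deleting the last block row of each nonempty level of $\mathbf O$ leaves $\mathbf O'E_1$. Deleting the first block row instead leaves $\mathbf O'E_2$. The same holds for $\hat{\mathbf O}$, so

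$$
\hat{\mathbf O}'E_i=\mathbf O'E_i\mathbf Q,\qquad i=1,2 .
$$

Multiplying by a left inverse of $\mathbf O'$ gives $KE_i=E_i\mathbf Q$, with the same $2Rn\times2Rn$ matrix $K$ for both values of $i$. In other words,

$$
\mathbf Q=\begin{bmatrix}K&0\\ *&*\end{bmatrix}=\begin{bmatrix}*&*\\ 0&K\end{bmatrix}.
$$

The two copies of $K$ show that $\mathbf Q$ is constant along its block diagonals. Every block superdiagonal ends in the zero block of the first expression. Every block subdiagonal starts in the zero block of the second. Therefore $\mathbf Q=I_{2R+1}\otimes Q$, and $Q$ is nonsingular because $\mathbf Q$ is. ∎
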